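# ON THE APPROXIMATION RATIO OF THE CROSS-ENTROPY METHOD FOR MONOTONE SUBMODULAR MAXIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We prove worst-case approximation guarantees for the Monte-Carlo Cross-Entropy (CE) method on NP-hard problems. The version studied selects a fixed fraction of each sample through a logistic soft threshold, smooths the mean parameters, and keeps a small weight on the uniform distribution. For weighted maximum coverage with a large number $k$ of chosen sets, it approaches the optimal ratio $1-1/e$ with polynomially many evaluations, provided that the width of the threshold is at least a suitable constant times $H^*/k$, where $H^*$ is the optimal value. This order is sharp: with large samples and a narrower threshold, including a hard one, the ratio can be arbitrarily close to zero. If candidate solutions are also thinned at a slowly vanishing rate and the width is suitably chosen, the ratio $1-1/e$ is approached for every monotone submodular objective under partition constraints. Our polynomial bounds have very large degree.

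## 1 INTRODUCTION

The subject of this paper is the combinatorial problem

$$x^*\in\arg\max_{x\in\mathbb X}H(x),\qquad H(x)=f(\{x_1,\dots,x_k\}),\qquad \mathbb X=\Omega_{g(1)}\times\cdots\times\Omega_{g(k)}. \tag{1}$$

The $k$ coordinates, called *slots*, are divided into groups. Slot $i$ belongs to group $g(i)$, and each of the $k_g$ slots of group $g$ holds an element of a finite list $\Omega_g$. We write $n=\sum_g|\Omega_g|$ and $H^*=H(x^*)>0$. The set function $f$ satisfies $f(\emptyset)=0$ and is *monotone submodular*: the marginal value $f(v\mid S)=f(S\cup\{v\})-f(S)$ is nonnegative and nonincreasing in $S$.

A single group gives a cardinality constraint, and disjoint lists give a partition matroid constraint. An important special case is *weighted coverage*, where each element covers some weighted items and $f(S)$ is the total weight covered by $S$.

The ratio $1-1/e$ is attained by the greedy algorithm for a single group (Nemhauser et al. 1978) and by the continuous greedy algorithm in general (Calinescu et al. 2011). A better constant requires superpolynomially many evaluations (Nemhauser and Wolsey 1978) and is NP-hard to achieve even for coverage (Feige 1998). Among general-purpose heuristics, a multiobjective evolutionary algorithm attains $1-1/e$ under a cardinality constraint (Friedrich and Neumann 2015).

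The CE method (Rubinstein and Kroese 2004) repeatedly refits a sampling distribution to the best fraction of a sample. Its theory includes conditions under which an optimum is eventually sampled (Costa et al. 2007; Wu and Kolonko 2014), running times on benchmark functions (Wu et al. 2017), and results on convex quadratics (Kimura and Akimoto 2026). Hu and Hu (2009) and Hu et al. (2012) expressed CE as a stochastic approximation recursion for the mean parameters, and proposed this as a way to understand its success on hard problems. Their convergence theorems do not bound the quality of the limit. We know of no earlier worst-case approximation ratio for CE on (1).

We obtain such ratios from the mean-parameter recursion. The softening of the elite threshold, which Hu and Hu (2009) adopted as a technical device, turns out to determine the answer. We use a logistic threshold of width $\varepsilon$ and any fixed elite fraction $\rho\in(0,1)$. The two positive results below use a polynomially small gain and exploration weight and a polynomially large sample.

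- For a single group and large $k$, CE approaches the ratio $1-1/e$ on weighted coverage, and at least $1/2$ on all monotone submodular functions, whenever $\varepsilon\ge CH^*/k$. Here $C$ depends only on the accuracy (Theorem 2).
- If $0\le\varepsilon\le cH^*/k$ for a small constant $c$, the same algorithm with large samples can have an arbitrarily poor ratio on weighted coverage (Theorem 3).
- If slots are switched off at random, with a probability that decreases slowly to zero, CE approaches $1-1/e$ on every instance of (1) for suitable $\varepsilon$ (Theorem 1).

A width of order $H^*/k$ is small. A sum of $k$ comparable independent terms with total $H^*$ fluctuates on the scale $H^*/\sqrt k$, and on that scale the selection is essentially hard.

Several ingredients come from earlier work. Logistic thresholds appear in Zhou and Hu (2014) and, with our normalization, in Amos and Yarats (2020). Mixing with the initial distribution is used by Hu et al. (2012), and monotonicity of the elite quantile is due to Akimoto and Ollivier (2013). Following local optima while noise is slowly removed is the idea of Oveis Gharan and Vondrák (2011), and our differential inequality is that of continuous greedy. For the *expected* objective, stationary points have ratio $1/2$ (Hassani et al. 2017), and coverage by independent draws is concave (Dughmi 2011; Dughmi et al. 2011). CE climbs a quantile, to which those arguments do not apply. The main new steps are Lemmas 2.3 and 5.1, which bound the sensitivity of this quantile without assuming that individual elements have small value.

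Section 2 treats the idealized method and Section 3 its Monte-Carlo version. The approximation ratios are proved in Sections 4 and 5. Section 6 covers hard selection on noisy observations, Section 7 gives the negative example, and Section 8 concludes. The standard probability inequalities that we use can be found in Boucheron et al. (2013).

## 2 THE IDEALIZED CE AND ITS SOFT QUANTILE

Scaling $f$ and $\varepsilon$ together does not affect the algorithm, so we take $H^*=1$ in all calculations before Section 7. We fix an accuracy $\delta\in(0,1/10]$.

Let $p=(p_g)$, where $p_g$ is a probability vector on $\Omega_g$, and draw $X_i\sim p_{g(i)}$ independently. These laws form a natural exponential family with mean parameter $p$. The sufficient statistic $\Gamma_{g,v}(x)$ is the fraction of the slots of group $g$ that hold $v$.

Each slot is independently *active* with probability $z\in(0,1]$. Let $R$ be the set of elements in active slots, and let $R_{-i}$ be the same set with slot $i$ switched off. Put

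$$Y=f(R),\qquad d_i=f(R)-f(R_{-i}).$$

Submodularity gives $\sum_id_i\le Y\le H(X)\le1$. When $z=1$ we have $Y=H(X)$.

A solution of value $y$ receives the weight

$$w_\gamma(y)=\frac{\rho}{\rho+(1-\rho)e^{-(y-\gamma)/\varepsilon}} .$$

We have $w_\gamma(\gamma)=\rho$ and, dropping the subscript,

$$w'=w(1-w)/\varepsilon,\qquad |w''|\le w'/\varepsilon,\qquad w'(y+h)\le e^{|h|/\varepsilon}w'(y). \tag{2}$$

Let $F(p,z,\gamma)=E[w_\gamma(Y)]$.

**Algorithm 1: One Step of Idealized CE**

1. *Given $(p,z)$, find the soft quantile, which is the unique $\gamma\in[0,1]$ with $F(p,z,\gamma)=\rho$.*
2. *Compute the elite mean $\tilde p=E[w_\gamma(Y)\Gamma(X)]/\rho$.*
3. *Replace $p$ by $(1-\alpha)p+\alpha\tilde p$, where $\alpha\in(0,1]$ is the gain.*

This is the smoothed Kullback–Leibler update of Hu and Hu (2009), with $w_\gamma$ in place of their weight function. From now on, $\gamma$ is the soft quantile of the current state $(p,z)$. For any slot $i$ of group $g$, define

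$$\pi_g(v)=E\big[w(f(R_{-i}\cup\{v\}))-w(f(R_{-i}))\big],\qquad \bar\pi_g=\sum_vp_g(v)\pi_g(v),$$

and put

$$\Phi=\sum_gk_g\bar\pi_g,\qquad D=E[w'(Y)],\qquad D_0=\frac{\rho(1-\rho)}{3+\varepsilon}.$$

Let $\nu$ be the probability measure with density $w'(Y)/D$ relative to the sampling law.

**Lemma 2.1.** *We have $\tilde p_g(v)=p_g(v)(1+r_g(v))$, where $r_g(v)=z(\pi_g(v)-\bar\pi_g)/\rho$. Moreover, $\partial F/\partial z=\Phi$ and $\partial F/\partial\gamma=-D$.*

*Proof.* By independence, $E[w(Y)\mid X_i=v]=E[w(f(R_{-i}))]+z\pi_g(v)$. Averaging over $v$ gives $\rho$, which proves the first identity. The second follows because $F$ is multilinear in the laws of the slots, and the third because $w_\gamma(y)$ depends only on $y-\gamma$. □

Thus $\Phi/D$ is the rate at which the soft quantile grows with $z$.

**Lemma 2.2.** *If $D<D_0$, then $\Phi\ge3D_0$.*

*Proof.* The Efron–Stein inequality states that $\mathrm{Var}\,Z\le\sum_iE(Z-Z_i)^2$ when $Z$ is a function of independent variables and $Z_i$ does not depend on the $i$th. Take $Z=w(Y)$ and $Z_i=w(f(R_{-i}))$. Since $0\le Z-Z_i\le1$, we get $\mathrm{Var}\,Z\le z\Phi$. By (2), $\mathrm{Var}\,Z=\rho(1-\rho)-\varepsilon D\ge3D_0$. □

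Let $O$ be the set of elements of $x^*$, and $O_g$ the set of those in the slots of group $g$. Define

$$\ell=\max_g f(O_g)/k_g .$$

For a single group, $\ell=H^*/k$. In general, $\ell$ is at most the largest value of a single element.

**Assumption A1.** $\varepsilon\ge\ell/\delta^2$.

Put $\xi=\delta D_0/k$. A state is *balanced* if $\pi_g(v)\le\bar\pi_g+\xi$ for all $g$ and all $v\in\Omega_g$.

**Lemma 2.3.** *Under A1, every balanced state with $D\ge D_0$ satisfies*

$$\Phi/D\ \ge\ E_\nu[f(R\cup O)-Y]-4\delta .$$

*Proof.* Put $a_i=f(x_i^*\mid\{x_1^*,\dots,x_{i-1}^*\})$ and $\Delta_i=f(x_i^*\mid R)$. The $a_i$ sum to 1, and $A_g:=\sum_{i\in g}a_i\le f(O_g)\le\ell k_g$. Adding $x_1^*,\dots,x_k^*$ to $R$ in order and using submodularity gives

$$f(R\cup O)-Y\le\sum_i\min(\Delta_i,a_i). \tag{3}$$

Let $h=\delta\varepsilon$, so that $\ell\le\delta h$. Adding $x_i^*$ to $R_{-i}$ raises the value from $Y-d_i$ by at least $\Delta_i$. If $d_i\le h$, the first $\min(\Delta_i,h)$ of this rise takes place within distance $h$ of $Y$. By (2) and balance, for $i\in g$,

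$$E_\nu\big[\min(\Delta_i,h)\,1\{d_i\le h\}\big]\le e^\delta\pi_g(x_i^*)/D\le\mu_g:=e^\delta(\bar\pi_g+\xi)/D. \tag{4}$$

We claim that

$$\sum_{i\in g}E_\nu\min(\Delta_i,a_i)\le k_g\mu_g+\delta A_g+\delta\sum_{i\in g}E_\nu d_i. \tag{5}$$

This is immediate if $k_g\mu_g\ge A_g$. Otherwise $\mu_g<\ell\le\delta h$, and we use

$$\min(\Delta_i,a_i)\le\min(\Delta_i,h)1\{d_i\le h\}+a_i1\{\Delta_i>h,\ d_i\le h\}+a_i1\{d_i>h\}.$$

By (4), the first term has $\nu$-mean at most $\mu_g$, and the second has $\nu$-mean at most $a_i\mu_g/h\le\delta a_i$. The slots of a group are exchangeable under $\nu$, so the third terms contribute

$$A_g\,\nu(d_i>h)\le\ell k_gE_\nu d_i/h\le\delta\sum_{i\in g}E_\nu d_i.$$

This proves (5).

Sum (5) over $g$, and use (3), $\sum_id_i\le1$ and $k\xi\le\delta D$. We obtain $E_\nu[f(R\cup O)-Y]\le e^\delta(\Phi/D+\delta)+2\delta$. The left side is at most 1, so the lemma follows. □

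## 3 THE MONTE-CARLO VERSION OF CE

**Algorithm 2: Monte-Carlo CE**

1. *Specify $\rho$, $\varepsilon$, a gain $\alpha$, an exploration weight $\lambda$, a sample size $N$ and a schedule $z_0,\dots,z_T$. Let each $p^0_g$ be uniform, and set $t=0$.*
2. *Draw $N$ independent copies $(X^l,Y^l)$ of $(X,Y)$ at the state $(p^t,z_t)$.*
3. *Find $\hat\gamma$ such that the weights $W^l=w_{\hat\gamma}(Y^l)$ sum to $\rho N$.*
4. *Compute*
$$\hat p=\frac1{\rho N}\sum_lW^l\Gamma(X^l),\qquad p^{t+1}=(1-\alpha)p^t+\alpha\big((1-\lambda)\hat p+\lambda p^0\big).$$
5. *If $t<T$, increase $t$ by one and go to Step 2. Otherwise return the $X$ with the largest $Y$ seen in any iteration.*

We call the algorithm *plain* if $z_t=1$ for all $t$, and *thinned* if $z_t=\delta+(1-\delta)t/T$. The following parameters are chosen to make the estimates easy to check, and are not optimized.

**Assumption A2.** *$U$ is an integer that exceeds a sufficiently large absolute constant and each of $k$, $n$, $1/\delta$, $1/(\rho(1-\rho))$, $\varepsilon/H^*$ and $H^*/\varepsilon$. The parameters satisfy*

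$$\alpha=\lambda=U^{-60},\qquad T=U^{98},\qquad N\ge U^{250}.$$

Under A2 we have $D_0\ge U^{-3}$ and $\xi\ge U^{-5}$.

**Lemma 3.1.** *Given the current state and $\eta>0$, all coordinates of $\hat p-\tilde p$ are at most $\eta$ in absolute value, except with probability at most $(2n+2)\exp(-N\rho^2\eta^2/2)$.*

*Proof.* Let $\bar W^l=w_\gamma(Y^l)$. The differences $W^l-\bar W^l$ all have the same sign, so $\sum_l|W^l-\bar W^l|=|\rho N-\sum_l\bar W^l|$. Apply Hoeffding's inequality, with tolerance $\rho\eta/2$, to the averages of $\bar W^l$ and of $\bar W^l\Gamma_{g,v}(X^l)$. □

Let $\mathcal A$ be the event that this bound holds with $\eta=\lambda^2/n$ at every iteration. Under A2, $P(\mathcal A)\ge1-e^{-U}$. By induction $p^t_g(v)\ge\lambda/n$, and clearly $\tilde p\le p^t/\rho$. Hence, on $\mathcal A$,

$$p_g^{t+1}(v)=p^t_g(v)\big(1+\alpha r_g(v)\big)+\alpha b_g(v),\qquad \|b_g\|_1\le3\lambda,\qquad b_g(v)\ge-2\lambda p^t_g(v)/\rho, \tag{6}$$

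where $b=(1-\lambda)(\hat p-\tilde p)+\lambda(p^0-\tilde p)$.

Write $z_{t+1}-z_t=\alpha s$, so that $s=0$ for plain CE and $s=(1-\delta)U^{-38}$ for thinned CE. Define

$$V=\rho\sum_gk_g\sum_vp_g(v)r_g(v)^2,\qquad \bar D=\max(D,D_0),\qquad \omega=U^{-44}.$$

A subscript $t$ refers to the state $(p^t,z_t)$.

When $D$ is very small, a small sampling error could move the quantile a long way. The next condition prevents this from doing harm. We will verify it separately for the two schedules.

**Condition C.** *Every state with $V+s\Phi<\omega$ has $D\ge D_0$.*

**Lemma 3.2.** *Under A2 and C, on the event $\mathcal A$, for all $t<T$,*

$$\gamma_{t+1}-\gamma_t\ \ge\ \alpha\,(V_t+s\Phi_t-\omega)/\bar D_t .$$

*Proof.* The content of a slot of group $g$ is $v$ with probability $zp_g(v)$ and is empty otherwise. The function $F$ is multilinear in these $k$ laws, with coefficients in $[0,1]$. In one iteration each law moves by at most $4\alpha$ in $\ell_1$ norm. By (6), the first-order change of $F$ is

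$$\sum_gk_g\sum_v\big(z_{t+1}p^{t+1}_g(v)-z_tp^t_g(v)\big)\pi_g(v)\ \ge\ \alpha(V_t+s\Phi_t)-3k\alpha\lambda-2k\alpha^2 .$$

The higher-order terms total at most $(4k\alpha)^2$ in absolute value. Therefore

$$F(p^{t+1},z_{t+1},\gamma_t)\ge\rho+\alpha(V_t+s\Phi_t-\omega/2).$$

Let $h$ be the increment claimed in the lemma. Since $V_t\le k/\rho$ and $\Phi_t\le k$, we have $|h|\le\alpha U^6$. At thresholds between $\gamma_t$ and $\gamma_t+h$, the derivative $-\partial_\gamma F(p^{t+1},z_{t+1},\cdot)$ differs from $D_t$ by at most $4k\alpha/\varepsilon+|h|/\varepsilon^2\le2\alpha U^8$. Since $2\alpha U^{14}\le\omega/2$,

$$F(p^{t+1},z_{t+1},\gamma_t+h)\ge\rho+\alpha(V_t+s\Phi_t-\omega)-hD_t=\rho+h(\bar D_t-D_t).$$

If $h\ge0$, the right side is at least $\rho$. If $h<0$, Condition C gives $\bar D_t=D_t$, and it equals $\rho$. In both cases $\gamma_{t+1}\ge\gamma_t+h$. □

**Lemma 3.3.** *Under A2 and C, on the event $\mathcal A$, at most $T/U$ of the iterations $t<T$ have an unbalanced state.*

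*Proof.* We have $\gamma_t\in[0,1]$, $\bar D_t\le U$ and $\alpha T\omega/D_0\le1$. Lemma 3.2 therefore gives

$$\alpha\sum_{t<T}V_t\le2U,\qquad \sum_{t<T}|\gamma_{t+1}-\gamma_t|\le3. \tag{7}$$

Call a window of $U^{68}$ consecutive iterations *quiet* if its contributions to these two quantities are at most $U^{-27}$ and $U^{-9}$, respectively.

By (6), $\|p_g^{t+1}-p_g^t\|_1\le\alpha(\sqrt{V_t/\rho}+3\lambda)$. By Cauchy–Schwarz, each $p_g$ moves by at most $2U^{-9}$ during a quiet window. In the same window $z$ moves by at most $U^{-30}$ and $\gamma$ by at most $U^{-9}$. Each $\pi_g(v)$ then changes by at most $3kU^{-9}+U^{-9}/\varepsilon\le4U^{-8}$, so each $\pi_g(v)-\bar\pi_g$ changes by less than $\xi/2$.

Suppose that a quiet window starts at an unbalanced state. Then some pair $(g,v)$ has $r_g(v)\ge\delta\xi/2\ge U^{-6}/2$ throughout the window. By (6), $p_g(v)$ is multiplied by at least $\exp(\alpha U^{-7})$ at each step. It ends at or above $e^U\lambda/n>1$, which is impossible.

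Now cover the unbalanced iterations from left to right by disjoint windows, each starting at an unbalanced iteration. At most one window runs past $T$, and none of the others is quiet. By (7) there are at most $2U^{28}+3U^9+1\le U^{29}$ windows. They contain at most $U^{97}=T/U$ iterations. □

## 4 APPROXIMATION RATIO OF THINNED CE

To turn Lemma 2.3 into a differential inequality, we compare $E_\nu Y$ with $\gamma$.

**Assumption A3.** *Either $\varepsilon\le\rho^2\delta^3H^*/8$ or $\varepsilon\ge H^*/\delta^2$.*

The first alternative describes a narrow threshold, and it is compatible with A1 when $\ell/H^*$ is small. The second describes a wide threshold and is available on every instance. For example, $\varepsilon=k\max_vf(\{v\})/\delta^2$, with $v$ ranging over the lists, satisfies A1 and A3 and has $\varepsilon/H^*\le k/\delta^2$.

**Lemma 4.1.** *Under A3, every state with $D\ge D_0$ satisfies $E_\nu Y\le\gamma+2\delta$.*

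*Proof.* In the first case, $D\ge\rho(1-\rho)/4$, and $w'(y)\le(1-\rho)e^{-\delta/\varepsilon}/(\rho\varepsilon)$ for $y>\gamma+\delta$. Using $e^{-x}\le2/x^2$, we get $\nu(Y>\gamma+\delta)\le8\varepsilon/(\rho\delta)^2\le\delta$. The claim follows because $Y-\gamma\le1$.

In the second case, (2) gives $w'(y)(y-\gamma)\le w(y)-\rho+(e^{1/\varepsilon}-1)w'(y)$ for $y\in[0,1]$. Taking expectations yields $E_\nu Y-\gamma\le e^{1/\varepsilon}-1\le2\delta$. □

**Theorem 1.** *For any instance of (1), if A1–A3 hold, then with probability at least $1-2e^{-U}$ thinned CE returns a solution of value at least $(1-1/e-10\delta)H^*$.*

*Proof.* If $V+s\Phi<\omega$, then $\Phi<2U^{-6}<3D_0$. Hence Condition C follows from Lemma 2.2.

At every balanced state, $\Phi/\bar D\ge1-\gamma-6\delta$. When $D<D_0$ this follows from Lemma 2.2. Otherwise it follows from Lemmas 2.3 and 4.1, because $f(R\cup O)\ge1$.

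Put $h=\alpha s=(1-\delta)/T$, and note that $\omega/D_0\le\delta s$. On $\mathcal A$, Lemma 3.2 gives

$$1-\gamma_{t+1}\le(1-h)(1-\gamma_t)+h\big(7\delta+1\{\text{state }t\text{ is unbalanced}\}\big).$$

By Lemma 3.3, $1-\gamma_T\le e^{-(1-\delta)}+8\delta\le1/e+9\delta$.

In the last iteration, (2) gives

$$P(Y>\gamma_T-\delta)\ge\rho-w(\gamma_T-\delta)\ge\rho(1-\rho)(1-e^{-\delta/\varepsilon})\ge U^{-4}.$$

Except with probability $e^{-U}$, one of the $N$ samples therefore has $H(X)\ge Y>\gamma_T-\delta$. □

## 5 APPROXIMATION RATIO OF PLAIN CE

In this section there is a single group and $z=1$, and we drop the subscript $g$. All $o(\cdot)$ estimates refer to $k\to\infty$ with $\delta$ and $\rho$ fixed. They are uniform in $f$, $p$ and the admissible $\varepsilon$.

Without a schedule, we need an upper bound on $\Phi/D$. The difficulty is that a rare, large marginal value can carry a solution across the whole threshold. It then contributes much to $\Phi$ and almost nothing to $D$. The next lemma shows that such jumps cannot dominate when the elements in use have nearly equal values of $\pi$.

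Define the constants

$$\beta=8^{-11},\qquad \zeta=\delta\beta/6,\qquad j_0=\lceil\log_2(16/(\zeta\delta))\rceil,\qquad c_\delta=8j_0/\zeta,$$

and put $Z=\sum_i\min(d_i,c_\delta/k)$. Note that $Z\le Y\le1$.

**Assumption B1.** $\varepsilon\ge(c_\delta/\delta)\,H^*/k$.

The factor $c_\delta/\delta$ is $O(\delta^{-2}\ln(1/\delta))$ and does not depend on $\rho$. Assumption B1 implies A1.

**Lemma 5.1.** *Under B1, if $k$ is large enough in terms of $\delta$ and $\rho$, every state satisfies*

$$(1-3\delta)\Phi\le e^\delta D\,E_\nu Z+\delta D+\delta D_0+k\sum_vp(v)|\pi(v)-\bar\pi|. \tag{8}$$

*Proof.* Put $m=\lceil k^{1/3}\rceil$ and $\tau=8/(\zeta k)$. Then $j_0\tau=c_\delta/k\le\delta\varepsilon$ and $k\tau2^{1-j_0}\le\delta$.

*Step 1: few elements keep a large marginal value.* Let each element $v$ arrive on $(0,1]$ as an independent Poisson process of rate $kp(v)/2$. Let $\Pi_y$ be the set of elements that have arrived by time $y$. Define

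$$\mathcal E_v=\{f(v\mid\Pi_{1/j})>j\tau\text{ for some }j\in\{1,\dots,m\}\},\qquad J=\sum_vp(v)1_{\mathcal E_v}.$$

Let $S$ be the sum of the jumps of $f(\Pi_y)$, each truncated at $m\tau$. Its compensator is

$$\tilde S=\frac k2\sum_vp(v)\int_0^1\min\big(f(v\mid\Pi_y),m\tau\big)\,dy .$$

On $\mathcal E_v$ the integral is at least $\tau$, by submodularity. Thus $\tilde S\ge4J/\zeta$.

The exponential martingale of the Poisson process, together with $1-e^{-x}\ge x/2$ on $[0,1]$, gives $E\exp\{(\tilde S/2-S)/(m\tau)\}\le1$. If there are fewer than $k$ arrivals, then $S\le f(\Pi_1)\le1$. Consequently, for large $k$,

$$P(J>\zeta)\le P(\mathrm{Poisson}(k/2)\ge k)+e^{-1/(m\tau)}\le\zeta^m. \tag{9}$$

*Step 2: removing a small correlated set.* Draw $v_1,\dots,v_m$ independently from $p$. For $A\subseteq\{1,\dots,m\}$, let $\varphi(A)$ be the probability, over the arrivals only, that $\mathcal E_{v_i}$ holds for all $i\in A$. Let $B$ be a largest set with $\varphi(B)\ge\beta^{|B|}$; the empty set qualifies.

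Each $\mathcal E_v$ is a decreasing event of finitely many independent arrival indicators. By Harris's inequality, such events are positively correlated. For nonempty $A$ disjoint from $B$, this gives $\varphi(A)\varphi(B)\le\varphi(A\cup B)<\beta^{|A|+|B|}$. Hence

$$\varphi(A)\le\beta^{|A|}\qquad\text{whenever }A\cap B=\emptyset. \tag{10}$$

For fixed $A$, averaging over the $v_i$ and using (9) gives $E\varphi(A)=EJ^{|A|}\le2\zeta^{|A|}$. By Markov's inequality, for $q\ge\delta m$,

$$P(|B|=q)\le2\binom mq(\zeta/\beta)^q\le2(e/6)^q .$$

Thus $E|B|\le2\delta m$ for large $k$.

*Step 3: exponential tails outside $B$.* Fix $v_1,\dots,v_m$, and let $K_j$ count the indices $i\notin B$ with $f(v_i\mid\Pi_1)>j\tau$. For $j\le m$, split $(0,1]$ into $j$ equal intervals. If $f(v\mid\Pi_1)>j\tau$, the same inequality holds for the arrivals in each interval separately. The intervals are independent, so (10) gives, with $q=\lceil m8^{-j}\rceil$,

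$$P(K_j\ge q)\le\binom mq\beta^{jq}\le\big(e\,8^{-10j}\big)^q .$$

This is at most $2^{-\sqrt m}$ if $8^j\le\sqrt m$, and at most $em^{-5}$ otherwise. Hence, except with probability $O(m^{-4})=o(1/k)$, we have $K_j<m8^{-j}$ for all $j\le m$. In that case $K_m=0$, so the bound holds for all $j\ge1$.

Let $R'=R_{-k}$, which consists of $k-1$ independent draws. We can couple it with the arrivals so that $\Pi_1\subseteq R'$ unless there are at least $k$ arrivals. The same bounds therefore hold, with probability $1-o(1/k)$, when $\Pi_1$ is replaced by $R'$.

*Step 4: conclusion.* Write $\pi(v)=\pi^-(v)+\pi^+(v)$, splitting the defining expectation according to whether $f(v\mid R')\le j_0\tau$ or $f(v\mid R')>j_0\tau$. If $j\ge1$ and $j\tau<h\le(j+1)\tau$, then (2) gives

$$w(y+h)-w(y)\le he^{h/\varepsilon}w'(y)\le4^j\tau\,w'(y).$$

On the exceptional event of Step 3, we bound each increment of $w$ by $\min(1,1/\varepsilon)\le4D_0/(\rho(1-\rho))$. With $D'=E[w'(f(R'))]$, it follows that for large $k$

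$$\sum_{i\notin B}\pi^+(v_i)\le m\tau D'\sum_{j\ge j_0}2^{-j}+\frac{m\delta D_0}k\le\frac mk\,\delta(D'+D_0). \tag{11}$$

Since $|w''|\le w'/\varepsilon$ and $1/\varepsilon\le k$, we have $D'\le D+\bar\pi/\varepsilon\le D+\Phi$.

For the short jumps, exchangeability of the slots and (2) give

$$k\sum_vp(v)\pi^-(v)=E\sum_i\big(w(Y)-w(Y-d_i)\big)1\{d_i\le c_\delta/k\}\le e^\delta D\,E_\nu Z. \tag{12}$$

Finally, averaging over $v_1,\dots,v_m$ and using Step 2,

$$E\sum_{i\notin B}\pi(v_i)\ge m\Big[(1-2\delta)\bar\pi-\sum_vp(v)|\pi(v)-\bar\pi|\Big].$$

Bound the left side by (11) and (12), and multiply by $k/m$. This gives (8). □

For a weighted coverage function, let $f^O$ count only the items covered by $O$. These have total weight 1. Let $d_i^O=f^O(R)-f^O(R_{-i})$ be the weight of such items covered by draw $i$ alone.

**Lemma 5.2.** *For weighted coverage, $\sum_i\min(d_i^O,c_\delta/k)\le1/e+\delta/2$ except with probability $o(1/k)$.*

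*Proof.* Let $R_0$ be the set of the first $k_1=\lceil k^{0.9}\rceil$ draws. Call $v$ *heavy* if $f^O(v\mid R_0)>k^{-0.6}$.

Suppose that the heavy elements have $p$-mass above $k^{-0.1}$. By submodularity, each of the first $k_1$ draws then had conditional probability above $k^{-0.1}$ of raising $f^O$ by more than $k^{-0.6}$. At most $k^{0.6}$ draws can actually do so. By Azuma's inequality, this event has probability $o(1/k)$. By Hoeffding's inequality, at most $2k^{0.9}$ of the later draws are therefore heavy, except with probability $o(1/k)$. The first $k_1$ draws and the later heavy draws then contribute $o(1)$ to the sum.

The other draws contribute at most the weight $G$ of the items that are covered by $O$, missed by $R_0$, and covered by exactly one later non-heavy draw. Condition on $R_0$ and put $k_2=k-k_1$. The mean of $G$ is at most

$$\max_{0\le q\le1}k_2q(1-q)^{k_2-1}=1/e+o(1).$$

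Changing one later draw changes $G$ by at most $2k^{-0.6}$. By the bounded differences inequality, $G$ exceeds its mean by $\delta/4$ with probability $o(1/k)$. □

**Theorem 2.** *Consider (1) with a single group and $k\ge k_0(\delta,\rho)$. If A2 and B1 hold, then with probability at least $1-2e^{-U}$ plain CE returns a solution of value at least $(1/2-10\delta)H^*$. If $f$ is a weighted coverage function, the value is at least $(1-1/e-20\delta)H^*$.*

*Proof.* The last term of (8) is at most $2k\xi=2\delta D_0$ at a balanced state. By Cauchy–Schwarz it is also at most $\sqrt{kV}$, which is below $2\delta D_0$ when $V<\omega$. In either case, $D<D_0$ would give

$$\Phi\le\frac{e^\delta+4\delta}{1-3\delta}D_0\le2.2\,D_0,$$

contrary to Lemma 2.2. Thus Condition C holds, and every balanced state has $D\ge D_0$.

At a balanced state, (8) now gives $\Phi/D\le2.2$, and then $\Phi/D\le E_\nu Z+12\delta$. Combining this with Lemma 2.3,

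$$E_\nu[f(R\cup O)-Y]\le E_\nu Z+16\delta. \tag{13}$$

Since $f(R\cup O)\ge1$ and $Z\le Y$, we obtain $E_\nu Y\ge1/2-8\delta$.

For weighted coverage, the two sides of (13) satisfy

$$f(R\cup O)-Y=1-f^O(R),\qquad Z\le Y-f^O(R)+\sum_i\min(d_i^O,c_\delta/k).$$

The density of $\nu$ is at most $1/(4\varepsilon D_0)=O(k)$. By Lemma 5.2, the last sum has $\nu$-mean at most $1/e+\delta$ for large $k$. Substituting in (13) gives $E_\nu Y\ge1-1/e-17\delta$.

On $\mathcal A$, a balanced state occurs by Lemma 3.3. At the first such state, $\nu(Y\ge E_\nu Y-\delta)\ge\delta$, because $Y\le1$. Under the sampling law this event has probability at least $4\varepsilon D_0\delta\ge U^{-5}$. Except with probability $e^{-U}$, it occurs for one of the $N$ samples of that iteration. □

## 6 EXTENSIONS TO SIMULATION OPTIMIZATION

The soft threshold can be replaced by noise. Suppose that $\rho N$ is an integer and that the observations are $Y^l+\varepsilon\psi^l$, where the $\psi^l$ are independent standard logistic variables. Replace Step 3 of Algorithm 2 by the classical rule:

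3′. *Set $W^l=1$ for the $\rho N$ largest observations and $W^l=0$ for the others, breaking ties uniformly at random.*

**Corollary 1.** *With Step 3′ and these observations, Theorems 1 and 2 hold for the best solution sampled during the run.*

*Proof.* Put $\bar W^l=1\{Y^l+\varepsilon\psi^l>\gamma+\varepsilon\ln((1-\rho)/\rho)\}$. Its conditional mean given the sampled solution is $w_\gamma(Y^l)$, and the differences $W^l-\bar W^l$ have a common sign. The proof of Lemma 3.1 therefore applies. Step 3 is used nowhere else. □

For a deterministic objective, the noise can be added deliberately before ranking, and the best solution is then known exactly.

By the case $\varepsilon=0$ we mean Step 3′ without noise. Its ideal weight is $w(y)=1\{y>\gamma\}+\theta1\{y=\gamma\}$, with $\gamma$ and $\theta\in[0,1]$ chosen so that $E[w(Y)]=\rho$. Lemma 3.1 holds in this case too, as is seen by representing the tie-breaking with independent uniform variables.

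## 7 AN EXAMPLE WITH A NARROW THRESHOLD

We now show that the order of the width in B1 cannot be reduced. In the example, CE spends almost all of its slots on making sure that a few large items are covered, although most of the value lies elsewhere.

**Theorem 3.** *Fix $\rho\in(0,1)$ and $\delta\in(0,1/10]$. There are weighted coverage instances with a single group, $k\to\infty$ and $n\le k^4+k$, with the following property. Suppose that*

$$0\le\varepsilon\le\frac{\delta H^*}{40k},\qquad \alpha\in(0,1],\qquad \lambda\in[0,1],\qquad T\ge1,\qquad N\ge k^{17}T^3,\qquad NT\le e^{\sqrt k}.$$

*Then the probability that plain CE samples any solution of value above $\delta H^*$ tends to zero, uniformly in these parameters.*

*Proof.* *The instance.* Let $P_j$ be the probability that $j$ uniform draws from $M$ coupons include all of them. Let $k$ be the least integer with $P_{k-1}\ge\rho$, and let $M\to\infty$.

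If $Me^{-j/M}\to\mu\in(0,\infty)$, the number of missing coupons converges in law to $\mathrm{Poisson}(\mu)$ (Feller 1968, Section IV.2). It follows that $Me^{-k/M}\to\ln(1/\rho)$ and $k\sim M\ln M$. Also, $P_{j+1}-P_j$ is $1/M$ times the probability that exactly one coupon is missing after $j$ draws. Thus

$$P_{j+1}-P_j=(1+o(1))\kappa\quad\text{for }j=k+O(1),\qquad \kappa=\rho\ln(1/\rho)/M, \tag{14}$$

and this difference is at most $1/M$ for every $j$. Write $P_{k-1}=\rho+\chi\kappa$, so that $0\le\chi\le1+o(1)$.

Take $M$ *large* items of weight 1 and $k$ *small* items of weight $a=3/(\delta\ln M)$. Each element covers exactly one item. There are $k^3$ elements for each large item and one for each small item. Since $ka\le H^*\le M+ka$, for large $M$ we have

$$\delta H^*\ge2M,\qquad \varepsilon\le1/(8\ln M).$$

*The invariant.* Let $q_u$ be the probability that a draw covers the large item $u$. Put

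$$\Lambda=k\Big(1-\sum_uq_u\Big),\qquad \Theta=\max_{u,u'}\ln(q_u/q_{u'}).$$

Thus $\Lambda$ is the expected number of small draws. Initially $\Lambda=o(1)$ and $\Theta=0$.

By Lemma 3.1, with probability $1-o(1)$ every coordinate of $\hat p-\tilde p$ is at most $k^{-8}/T$ in absolute value at every iteration. On this event we prove by induction that

$$\Lambda\le\chi+2/3,\qquad \Theta\le tk^{-3}/T\qquad\text{at iteration }t\le T. \tag{15}$$

Both inequalities are preserved by convex combinations. It therefore suffices to show that $\hat p$ satisfies them with $t+1$ in place of $t$.

*The bound on $\Lambda$.* Let $P'_j$ be the probability that $j\le k$ draws from $p^t$ cover all large items. Making the $q_u$ equal, with $\Lambda$ fixed, changes $P'_j$ by $O(k^{-2})=o(\kappa)$. The number of small draws is binomial with bounded mean. Conditioning on it and using (14), together with the bound $1/M$, gives

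$$P'_{k-1}=\rho+(\chi-\Lambda+o(1))\kappa,\qquad P'_k=\rho+(\chi+1-\Lambda+o(1))\kappa\ge\rho+\kappa/4 .$$

Since $E[w(Y)]=\rho$, we have $w(M)\le\rho/P'_k$, and so $w(M)/(1-w(M))=O(M)$. For $\varepsilon>0$, the odds $w/(1-w)$ fall by the factor $e^{1/(2\varepsilon)}\ge M^4$ between $M$ and $M-1/2$. Hence $w(M-1/2)=O(M^{-3})$. For $\varepsilon=0$, we have $w(M-1/2)=0$.

A solution that misses a large item has value above $M-1/2$ only if it contains more than $1/(2a)$ small draws. The probability of at least $j$ small draws is at most $\Lambda^j/j!$. Since $1/a$ has order $\ln M$, the event in question has probability $o(M^{-2})$, even given that $X_1$ is small. Therefore

$$E[w(Y)\mid X_1\text{ is small}]\le P'_{k-1}+o(\kappa),$$

and the value of $\Lambda$ at $\tilde p$ satisfies

$$\tilde\Lambda\le\Lambda\big(1+(\chi-\Lambda+o(1))\kappa/\rho\big).$$

If $\Lambda\ge\chi+1/3$, this is at most $\Lambda-\kappa/10$. Otherwise it is at most $\chi+1/2$. Passing from $\tilde p$ to $\hat p$ changes $\Lambda$ by at most $k^{-6}=o(\kappa)$. This proves the first part of (15).

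*The bound on $\Theta$.* At $\tilde p$ we have $\tilde q_u=q_u\sigma_u$, where $\sigma_u=E[w(Y)\mid X_1\text{ covers }u]/\rho$. Suppose that $q_u\ge q_{u'}$, and put $y=q_u/(q_u+q_{u'})$.

Condition on $X_2,\dots,X_k$, except for which of the two items is covered by each of the $j$ draws that cover $u$ or $u'$. The conditional probability that both items are covered is larger by $y^j-(1-y)^j\ge0$ when $X_1$ covers $u'$ than when it covers $u$. The two items have equal weight, and $w$ is nondecreasing with values in $[0,1]$. Averaging therefore gives

$$0\le\rho(\sigma_{u'}-\sigma_u)\le(1-q_{u'})^{k-1}-(1-q_u)^{k-1}=O(k\Theta/M^2)=o(1)\,\Theta .$$

Here we used $q_u=(1+O(1/k))/M$, $q_u-q_{u'}=O(\Theta/M)$ and $e^{-k/M}=O(1/M)$.

Since $\sum_uq_u\sigma_u=1-\tilde\Lambda/k$, all $\sigma_u$ equal $1+o(1)$. It follows that $|\ln(\tilde q_u/\tilde q_{u'})|\le\Theta$. Passing to $\hat p$ changes each $\tilde q_u$ by at most $k^{-5}/T$, and hence changes $\Theta$ by at most $k^{-3}/T$. This completes the induction.

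*Conclusion.* A solution of value above $2M$ contains more than $M$ small draws. While (15) holds, each sample has this property with probability at most $2^M/M!\le e^{-M}$. There are at most $2e^{\sqrt k}=o(e^M)$ samples in all. □

Theorem 2 allows every sufficiently large $N$. Theorems 2 and 3 can therefore be applied with the same gain, exploration weight, horizon and polynomial sample size, so that only the width differs.

## 8 CONCLUSIONS

With a logistic threshold of suitable width and a small amount of exploration, the CE method approaches the best possible polynomial-time approximation ratio for weighted coverage under a large cardinality bound. With thinning, it does so for every instance of (1). For the plain method with large samples, the width needed has order exactly $H^*/k$, the average contribution of one chosen element. Adding logistic noise of this order before ranking gives the same guarantee to the classical selection rule.

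The polynomial bounds proved here are far too large to guide the choice of parameters. The proofs also use the exponential tails of the logistic weight, and do not cover the piecewise linear threshold of Hu and Hu (2009). We leave open whether the results extend to general matroids, and whether thinning alone yields a constant ratio under a noiseless hard threshold.

## REFERENCES

Akimoto, Y., and Y. Ollivier. 2013. Objective Improvement in Information-Geometric Optimization. *Foundations of Genetic Algorithms XII*, 1-10.

Amos, B., and D. Yarats. 2020. The Differentiable Cross-Entropy Method. *Proceedings of the 37th International Conference on Machine Learning*.

Boucheron, S., G. Lugosi, and P. Massart. 2013. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press.

Calinescu, G., C. Chekuri, M. Pál, and J. Vondrák. 2011. Maximizing a Monotone Submodular Function Subject to a Matroid Constraint. *SIAM Journal on Computing* 40(6):1740-1766.

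Costa, A., O. D. Jones, and D. Kroese. 2007. Convergence Properties of the Cross-Entropy Method for Discrete Optimization. *Operations Research Letters* 35(5):573-580.

Dughmi, S. 2011. A Truthful Randomized Mechanism for Combinatorial Public Projects via Convex Optimization. *Proceedings of the 12th ACM Conference on Electronic Commerce*.

Dughmi, S., T. Roughgarden, and Q. Yan. 2011. From Convex Optimization to Randomized Mechanisms: Toward Optimal Combinatorial Auctions. *Proceedings of the 43rd ACM Symposium on Theory of Computing*.

Feige, U. 1998. A Threshold of ln n for Approximating Set Cover. *Journal of the ACM* 45(4):634-652.

Feller, W. 1968. *An Introduction to Probability Theory and Its Applications*, Vol. I, 3rd ed. Wiley.

Friedrich, T., and F. Neumann. 2015. Maximizing Submodular Functions under Matroid Constraints by Evolutionary Algorithms. *Evolutionary Computation* 23(4):543-558.

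Hassani, H., M. Soltanolkotabi, and A. Karbasi. 2017. Gradient Methods for Submodular Maximization. *Advances in Neural Information Processing Systems* 30.

Hu, J., and P. Hu. 2009. On the Performance of the Cross-Entropy Method. *Proceedings of the 2009 Winter Simulation Conference*.

Hu, J., P. Hu, and H. S. Chang. 2012. A Stochastic Approximation Framework for a Class of Randomized Optimization Algorithms. *IEEE Transactions on Automatic Control* 57(1):165-178.

Kimura, R., and Y. Akimoto. 2026. Beyond IGO-Flow: Toward Convergence Analysis of IGO in Continuous Spaces. arXiv:2606.17523.

Nemhauser, G. L., and L. A. Wolsey. 1978. Best Algorithms for Approximating the Maximum of a Submodular Set Function. *Mathematics of Operations Research* 3(3):177-188.

Nemhauser, G. L., L. A. Wolsey, and M. L. Fisher. 1978. An Analysis of Approximations for Maximizing Submodular Set Functions I. *Mathematical Programming* 14:265-294.

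Oveis Gharan, S., and J. Vondrák. 2011. Submodular Maximization by Simulated Annealing. *Proceedings of the 22nd ACM-SIAM Symposium on Discrete Algorithms*.

Rubinstein, R. Y., and D. P. Kroese. 2004. *The Cross-Entropy Method*. Springer.

Wu, Z., and M. Kolonko. 2014. Asymptotic Properties of a Generalized Cross-Entropy Optimization Algorithm. *IEEE Transactions on Evolutionary Computation* 18(5):658-673.

Wu, Z., M. Kolonko, and R. H. Möhring. 2017. Stochastic Runtime Analysis of the Cross-Entropy Algorithm. *IEEE Transactions on Evolutionary Computation* 21(4):616-628.

Zhou, E., and J. Hu. 2014. Gradient-Based Adaptive Stochastic Search for Non-Differentiable Optimization. *IEEE Transactions on Automatic Control* 59(7):1818-1832.
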